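# CHARACTERIZING THE LIPSCHITZ CHAIN RULE FOR CONVEX REFINEMENTS OF CLARKE'S SUBDIFFERENTIAL ON EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all subdifferentials of Lipschitz functions on Euclidean spaces that have nonempty closed convex values, are contained in Clarke's subdifferential, and obey the chain rule for Lipschitz compositions. Each is given by Clarke's formula with the upper limit taken along a filter that does not depend on the function. Within this class, the Michel–Penot subdifferential is the least one containing the subdifferential defined by the convex kernel of the contingent cone. It is also the only one that is a singleton exactly at points of differentiability. We identify the minimal members of the class, and show that every member satisfies a Fritz John rule for Lipschitz programs with a convex set constraint.

2020 *Mathematics Subject Classification.* 49J52, 90C30.

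*Key words and phrases.* Convex kernel, prototangent cone, chain rule, Michel–Penot subdifferential, optimality conditions.

## 1. Introduction

Let $S\subset\mathbb R^n$ and $x\in S$, and let $d(\cdot,S)$ denote the Euclidean distance to $S$. We will be concerned with the following tangent cones.

**Definition 1.1.** (a) A vector $v$ belongs to the *contingent cone* $T(S,x)$ if $\liminf_{t\to0^+}d(x+tv,S)/t=0$, and to the *adjacent cone* $A(S,x)$ if this quotient tends to $0$.

(b) The *convex kernel* of $T(S,x)$ is $T^\infty(S,x):=\{v\mid v+T(S,x)\subset T(S,x)\}$. The cone $A^\infty(S,x)$ is defined likewise.

(c) A vector $v$ belongs to the *Clarke cone* $C(S,x)$ if $d(x^j+t_jv,S)/t_j\to0$ whenever $x^j\to x$ in $S$ and $t_j\to0^+$. It belongs to Penot's *prototangent cone* $P(S,x)$ if this holds whenever, in addition, $(x^j-x)/t_j$ converges.

The cones $C,P,T^\infty,A^\infty$ are closed and convex, and $C\subset P\subset T^\infty\cap A^\infty$. Wherever $A=T$, one has $P=T^\infty=A^\infty$. See [10, §1], [11] and [12, p. 395].

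Neuhaus and Ward [10] showed that $P$ can be smaller than $T^\infty$. They obtained a sequential description of $T^\infty$ by allowing the steps $t_j$ to be replaced after the test sequence has been given. The definitions of $C$ and $P$ need no such device: they apply one tangency test to a supply of base points and steps that is specified in advance. Which convex tangent cones have a description of this kind, and what is lost when a cone has none?

To study this question we pass to functions. Let $\mathcal L_{n,m}$ be the space of Lipschitz maps $\mathbb R^n\to\mathbb R^m$ vanishing at $0$, and let $\mathcal L_n:=\mathcal L_{n,1}$. For $f\in\mathcal L_n$ and a tangent cone $R$, put
$$f^R(v):=\inf\{r\mid (v,r)\in R(\operatorname{epi}f,0)\},\qquad \partial^Rf:=\{p\mid \langle p,\cdot\rangle\le f^R\}.$$
Then $f^T(v)$ and $f^A(v)$ are the lower and upper limits of $f(tv)/t$ as $t\to0^+$, and
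$$f^{T^\infty}(v)=\sup_z\,\bigl(f^T(z+v)-f^T(z)\bigr),\qquad f^C(v)=\limsup_{(x,t)\to(0,0^+)}\frac{f(x+tv)-f(x)}t.\tag{1.1}$$
If $R$ is closed and convex and $C\subset R\subset T$, then $f^R$ is finite and is the support function of $\partial^Rf$. The sets $\partial^Cf$ and $\partial^Pf$ are the subdifferentials at $0$ of Clarke [2] and of Michel and Penot [8].

**Example 1.2.** Let $S=\{0\}\cup\{\pm2^k\mid k\in\mathbb Z\}$, the set used in [10, Example 1.4]. Put $f(x)=d(x,S)$ and $g(x)=f(3x)$. Since $f^T=g^T=0$, we have $\partial^{T^\infty}f=\partial^{T^\infty}g=\{0\}$. The quotient $(f+g)(x)/|x|$ is positive, continuous and invariant under doubling, so it has a lower bound $c>0$. Hence $\partial^{T^\infty}(f+g)\supset[-c,c]$, and the sum rule fails for $T^\infty$.

The example suggests a link between the form of a cone's definition and its calculus. On Lipschitz epigraphs this link turns out to be an equivalence, and the relevant rule is the chain rule.

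**Definition 1.3.** A *calculus* assigns to every $f\in\mathcal L_n$, for every $n\ge1$, a nonempty closed convex set $\partial f\subset\partial^Cf$ in such a way that
$$\partial(g\circ F)\subset\operatorname{co}\Bigl\{\sum_{i=1}^m\lambda_ip_i\Bigm|\lambda\in\partial g,\ p_i\in\partial f_i\Bigr\}\tag{1.2}$$
for all $g\in\mathcal L_m$ and $F=(f_1,\dots,f_m)\in\mathcal L_{n,m}$.

Our main result, Theorem 2.2, lists all calculi. Each comes from Clarke's formula in (1.1) by disregarding certain sets of pairs $(x,t)$, the same sets for every function. No continuity property of $\partial$ is assumed, and neither is Fermat's rule.

Both $\partial^C$ and $\partial^P$ are known to have an extensive calculus [1, 2, 8]. Dolecki [3] studied tangent cones by means of filters and convergences. Ward [14] examined the calculus of convex cones between $C$ and $T$, and Treiman [13] constructed an infinite family of convex tangent cones. These works construct cones and derive their properties. In the converse direction there are minimality theorems, notably those of Ioffe [7], but they assume a closedness property with respect to the base point that $\partial^P$ does not have. We know of no earlier result that derives a difference-quotient formula from the chain rule.

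We state the classification in §2 and prove its harder half in §3. In §4 we locate the convex kernels relative to the calculi, and find the minimal calculi. In §5 we extend Ioffe's multiplier rule [6], in finite dimensions, from $\partial^P$ to every calculus.

Some notation will be used throughout. We write $r_+:=\max\{r,0\}$, and $[r]_a:=\min\{r_+,a\}$ for $a\ge0$. For a nonnegative $u\in\mathcal L_n$, define $\hat u\in\mathcal L_{n+1}$ by
$$\hat u(x,r):=[r]_{u(x)}.$$
A function is *nonincreasing along $v$* if $t\mapsto f(x+tv)$ is nonincreasing for every $x$. The terms *nondecreasing* and *constant along $v$* are used similarly. The support function of $\partial f$ is denoted by $Df$. In terms of support functions, (1.2) is equivalent to
$$D(g\circ F)(v)\le\max\{Dg(w)\mid -Df_i(-v)\le w_i\le Df_i(v),\ 1\le i\le m\}\quad\forall v.\tag{1.3}$$

## 2. The characterization and its tangent cones

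Let $W_n:=\mathbb R^n\times(0,\infty)$ be the set of pairs consisting of a base point and a step. We first specify which sets of pairs may be disregarded.

**Definition 2.1.** An *admissible system* $\mathcal N$ consists of a family of subsets of $W_n$ for each $n\ge1$, whose members are called *negligible*. Each family is closed under subsets and finite unions, and the following conditions hold.

(N1) $W_n$ is not negligible. Every subset of $W_n$ whose closure omits the origin is negligible.

(N2) Let $E\subset W_m$ be negligible, let $E'\subset W_n$, and let $\Phi\in\mathcal L_{n,m+1}$ and $K\ge1$. Suppose that for each $(x,t)\in E'$ there is $(y,s)\in E$ with
$$\|(y,s)-\Phi(x)\|\le Kt,\qquad t\le Ks.$$
Then $E'$ is negligible.

Taking $\Phi=(F,0)$ with $F\in\mathcal L_{n,m}$, we see that (N2) applies in particular if $(y,s)$ can be chosen with
$$\|y-F(x)\|\le Kt,\qquad t/K\le s\le Kt.\tag{2.1}$$
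The case $F=0$, together with (N1), shows that
$$\{0\}\times(0,\delta)\ \text{ is not negligible for any }\delta>0.\tag{2.2}$$

For $f\in\mathcal L_n$, define
$$E_f(v,c):=\{(x,t)\in W_n\mid f(x+tv)-f(x)>ct\},$$
$$f^{\mathcal N}(v):=\inf\{c\mid E_f(v,c)\text{ is negligible}\},\qquad \partial^{\mathcal N}f:=\{p\mid\langle p,\cdot\rangle\le f^{\mathcal N}\}.$$
Thus $f^{\mathcal N}(v)$ is the upper limit of Clarke's quotient along the filter of complements of negligible sets.

**Theorem 2.2.** (a) *The map $\mathcal N\mapsto\partial^{\mathcal N}$ is a bijection from the admissible systems onto the calculi.*

(b) *For admissible systems $\mathcal N$ and $\mathcal N'$, the following are equivalent:*

1. *$\mathcal N'\subset\mathcal N$;*
2. *$\partial^{\mathcal N}f\subset\partial^{\mathcal N'}f$ for all $f$;*
3. *$\partial^{\mathcal N}f$ is a singleton whenever $\partial^{\mathcal N'}f$ is a singleton.*

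*In particular, a calculus is determined by the functions for which it is a singleton.*

The next two propositions give everything except surjectivity.

**Proposition 2.3.** *If $\mathcal N$ is admissible, then $\partial^{\mathcal N}$ is a calculus, and $f^{\mathcal N}$ is the support function of $\partial^{\mathcal N}f$.*

*Proof.* If $f$ is $L$-Lipschitz, (N1) gives $-L\|v\|\le f^{\mathcal N}(v)\le f^C(v)$. For $\lambda>0$ we have
$$\begin{aligned}
(x,t)\in E_f(\lambda v,\lambda c)&\iff(x,\lambda t)\in E_f(v,c),\\
(x,t)\in E_f(v+v',c+c')&\implies(x,t)\in E_f(v,c)\ \text{ or }\ (x+tv,t)\in E_f(v',c'),\\
(x,t)\in E_{-f}(v,c)&\iff(x+tv,t)\in E_f(-v,c).
\end{aligned}$$
By (2.1) with $F$ the identity, $f^{\mathcal N}$ is sublinear and $(-f)^{\mathcal N}(v)=f^{\mathcal N}(-v)$. Only (1.3) remains to be checked.

Given $g$, $F$ and $v$, let $B:=\prod_i[-f_i^{\mathcal N}(-v),f_i^{\mathcal N}(v)]$ and $\beta:=\max_Bg^{\mathcal N}$. Fix $\varepsilon>0$ and a finite $\varepsilon$-net $\{w^j\}$ in $B$. Outside a negligible set of pairs, $(F(x+tv)-F(x))/t$ lies within $2\varepsilon$ of some $w^j$. Each of the sets
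$$\{(x,t)\mid(F(x),t)\in E_g(w^j,\beta+\varepsilon)\}$$
is negligible by (2.1). Outside the union of all these sets,
$$g(F(x+tv))-g(F(x))\le(\beta+\varepsilon+2L\varepsilon)t,$$
where $L$ is now a Lipschitz constant of $g$. Hence $(g\circ F)^{\mathcal N}(v)\le\beta$. □

To recover $\mathcal N$ from $\partial^{\mathcal N}$, we associate with $E\subset W_n$ the function
$$\rho_E(q):=\sup_{(y,s)\in E}\bigl(s/2-\|q-(y,s)\|\bigr)_+,\qquad q\in\mathbb R^{n+1},$$
with $\rho_\emptyset:=0$. This function is $1$-Lipschitz, and
$$0\le\rho_E(x,t)\le t_+/2,\qquad \rho_E(x,t)=t/2\ \text{ for }(x,t)\in E.\tag{2.3}$$

**Proposition 2.4.** *Let $\mathcal N$ be admissible and $E\subset W_n$. If $E$ is negligible, then $\partial^{\mathcal N}\hat\rho_E=\{0\}$. If $\partial^{\mathcal N}\hat\rho_E$ is a singleton, then $E$ is negligible.*

*Proof.* Write $f=\hat\rho_E$. If $E$ is negligible, so is $U:=\{\rho_E>0\}\subset W_n$, by (2.1). Let $v=(v',v'')\in\mathbb R^{n+1}\times\mathbb R$ and $c>0$. For $((q,r),\tau)\in E_f(v,c)$ we have $\rho_E(q+\tau v')>c\tau$. Thus $q+\tau v'$ lies in $U$, and its last coordinate exceeds $2c\tau$. Condition (N2) with $\Phi(q,r)=q$ shows that $E_f(v,c)$ is negligible. Hence $f^{\mathcal N}\le0$, so $\partial^{\mathcal N}f=\{0\}$.

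Conversely, suppose that $\partial^{\mathcal N}f$ is a singleton. Since $f\ge0$, (2.2) gives $f^{\mathcal N}\ge0$, so the singleton is $\{0\}$. Therefore $E_f((0,1),1/4)$ is negligible. By (2.3), this set contains $((x,t,0),t)$ for every $(x,t)\in E$. Now apply (2.1) with $F(x)=(x,0,0)$. □

In Theorem 2.2(b), the implications (1) ⇒ (2) ⇒ (3) are immediate, and Proposition 2.4 gives (3) ⇒ (1). This proves (b), and with it the injectivity in (a).

Each $\partial^{\mathcal N}$ comes from a convex tangent cone defined for arbitrary sets. For $\bar x\in S$, let $C_{\mathcal N}(S,\bar x)$ consist of the vectors $v$ such that
$$Z(v,\varepsilon):=\{(x,t)\in W_n\mid\bar x+x\in S,\ d(\bar x+x+tv,S)>\varepsilon t\}$$
is negligible for every $\varepsilon>0$.

**Proposition 2.5.** *If $\mathcal N$ is admissible, then $C_{\mathcal N}$ is a closed convex cone with $C\subset C_{\mathcal N}\subset T$. Moreover, $C_{\mathcal N}(\operatorname{epi}f,0)=\operatorname{epi}f^{\mathcal N}$ for all $f\in\mathcal L_n$.*

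*Proof.* Take $\bar x=0$. The two inclusions follow from (N1) and (2.2). Closedness follows from the Lipschitz property of $d(\cdot,S)$, and invariance under positive scalars follows from (2.1).

If $(x,t)\in Z(v+v',3\varepsilon)\setminus Z(v,\varepsilon)$, choose $y\in S$ with $\|y-x-tv\|\le2\varepsilon t$. Then $(y,t)\in Z(v',\varepsilon)$. By (2.1), the cone is closed under addition.

Finally let $S=\operatorname{epi}f$, where $f$ is $L$-Lipschitz. Then
$$(f(x)-r)_+/(1+L)\le d((x,r),S)\le(f(x)-r)_+.$$
So $((x,r),t)\in Z((v,c),\varepsilon)$ implies $(x,t)\in E_f(v,c+\varepsilon)$, and the latter implies $((x,f(x)),t)\in Z((v,c),\varepsilon/(1+L))$. Apply (2.1) to the maps $(x,r)\mapsto x$ and $x\mapsto(x,f(x))$. □

Theorem 2.2 and Proposition 2.5 answer the question of §1 on Lipschitz epigraphs.

**Corollary 2.6.** *Let $R$ be a closed convex tangent cone, defined in all Euclidean spaces, with $C\subset R\subset T$. Then $\partial^R$ satisfies (1.2) if and only if there is an admissible system $\mathcal N$ such that $R(\operatorname{epi}f,0)=C_{\mathcal N}(\operatorname{epi}f,0)$ for all $n$ and all $f\in\mathcal L_n$.*

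**Example 2.7.** If only the sets whose closure omits the origin are negligible, then $C_{\mathcal N}=C$. Next fix $0<\alpha\le1$, and call a set negligible if it contains no sequence $(x^j,t_j)$ with $t_j\to0$ and $\|x^j\|=O(t_j^\alpha)$. This system is admissible, since the correspondence in (N2) takes such sequences to such sequences. For $\alpha=1$ it gives $P$.

## 3. From the chain rule to difference quotients

In this section $\partial$ is an arbitrary calculus. Our task is to find an admissible system that produces it. We first record some consequences of Definition 1.3.

**Lemma 3.1.** *Let $f,f'\in\mathcal L_n$, $g\in\mathcal L_m$, $F=(f_1,\dots,f_m)\in\mathcal L_{n,m}$ and $v\in\mathbb R^n$.*

(a) *If $E_f(v,c)=\emptyset$, then $Df(v)\le c$. In particular, $Df(v)\le0$ if $f$ is nonincreasing along $v$.*

(b) *We have $\partial(\lambda f)=\lambda\partial f$ for $\lambda\in\mathbb R$. Also $\partial(f+f')\subset\partial f+\partial f'$, with equality if $\partial f'$ is a singleton. If $F$ is linear, then $D(g\circ F)(v)\le Dg(Fv)$.*

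(c) *Suppose that for each $i$, either $f_i$ is constant along $v$, or $Df_i(v)\le0$ and $g$ is nondecreasing in its $i$th variable. Then $D(g\circ F)(v)\le0$.*

(d) *If $Dg(w)\le0$, $F$ is constant along $v$, and $f$ is nondecreasing along $v$, then $D(g\circ(F+fw))(v)\le0$.*

*Proof.* The inclusion $\partial f\subset\partial^Cf$ gives (a). It also shows that the subdifferential of a linear function is its gradient, so (b) follows from (1.2). The equalities in (b) come from applying the inclusions to $\lambda^{-1}(\lambda f)$, for $\lambda\ne0$, and to $(f+f')-f'$.

In (c), $g$ is nonincreasing along every vector $w$ occurring in (1.3), so (a) applies. For (d), put $\tilde g(z,r)=g(z+rw)$. Then $D\tilde g(0,1)\le0$ by (b). When (1.3) is applied to $\tilde g\circ(F,f)$, only nonnegative multiples of $(0,1)$ occur. □

Call a nonnegative $u\in\mathcal L_n$ *null* if $D\hat u(0,1)\le0$. Informally, $\partial$ does not detect the increase of $r\mapsto[r]_{u(x)}$.

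**Lemma 3.2.** *Let $u,u'\in\mathcal L_n$ be null.*

(a) *The function $u\circ F$ is null for every $F\in\mathcal L_{m,n}$.*

(b) *Every $u''\in\mathcal L_n$ with $0\le u''\le u+u'$ is null. Consequently, positive multiples of $u$ are null.*

(c) *If $f\in\mathcal L_n$ and $|f|\le u$, then $\partial f=\{0\}$.*

*Proof.* Part (a) follows from Lemma 3.1(d). Part (b) follows from Lemma 3.1(c),(d) and the identity
$$\widehat{u''}(x,r)=\min\bigl\{u''(x),\ \hat u(x,r)+\widehat{u'}(x,r-u(x))\bigr\}.$$

In (c), both $f_+$ and $(-f)_+$ are null, so it suffices to show that $\partial u=\{0\}$ for every null $u$. Put
$$g(x,y):=\min\{u(x),u(y)\}=\hat u(x,u(y))=\hat u(y,u(x)).$$
We have $D\hat u(0,1)\le0$ by hypothesis, and $D\hat u(0,-1)\le0$ by Lemma 3.1(a). Applying (1.3) to the two representations of $g$ gives $Dg(0,v)\le0$ and $Dg(v,0)\le0$. Hence $Du(v)\le Dg(v,v)\le0$ for all $v$. □

The central step is to show that if $\partial$ misses the increase of some function, however irregular that increase is, then it also misses a linear increase. This rests on an elementary construction.

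**Lemma 3.3.** *For every $L\ge1$ there exist $N\ge1$, functions $w_1,\dots,w_N\in\mathcal L_2$, and $\Gamma\in\mathcal L_{1+N}$ with the following properties.*

(a) *Each $w_i(a,b)$ is nondecreasing in $a$, and $0\le w_i(a,b)\le(a-b)_+$.*

(b) *$\Gamma(b,s)$ is nondecreasing in each $s_i$, and $\Gamma(b,0)=0$.*

(c) *Let $\psi:[0,\infty)\to\mathbb R$ be Lipschitz with $r\le\psi(r)\le Lr$, and put*
$$H(a,b):=\Gamma\bigl(b,\psi(w_1(a,b)),\dots,\psi(w_N(a,b))\bigr).$$
*Then for each $a$, the function $b\mapsto b+H(a,b)$ is nonincreasing on $(-\infty,a]$.*

*Proof.* Put $\kappa:=8L$. Fix $\mu>0$ for the moment, and let $h_k:=\mu\kappa^k$ for $k\in\mathbb Z$.

Let $\Theta$ be the continuous function that is $0$ outside $[1,6]$, equals $1$ on $[2,5]$, and is affine on $[1,2]$ and $[5,6]$. For $i=1,\dots,6$, set
$$\theta_i(\xi):=\sum_{j\equiv i\ (\mathrm{mod}\ 6)}\Theta(j-\xi).$$
These functions are $1$-Lipschitz, take values in $[0,1]$, and have sum $4$. Let $\alpha_i$ be the continuous function that equals $j$ on $[j-6,j-1]$ for each $j\equiv i\pmod 6$, and is affine on the intervening gaps. It is $6$-Lipschitz, and $1\le\alpha_i(\xi)-\xi\le6$.

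*The inner functions.* Put $w_i(a,b):=0$ for $a\le b$, and
$$w_i(a,b):=h_{k-1}+\bigl[a-h_k\alpha_i(b/h_k)\bigr]_{h_k-h_{k-1}}\quad\text{if }h_k\le a-b\le h_{k+1}.\tag{3.1}$$
The right side equals $h_{k-1}$ when $a-b=h_k$. Since $\kappa\ge8$, it equals $h_k$ when $a-b=h_{k+1}$. Thus $w_i$ is well defined and continuous, and it satisfies (a). It is $7$-Lipschitz on each strip, and hence on $\mathbb R^2$.

*The outer function.* Let $\gamma_k(r):=[2r-h_k]_{h_k}$, and put
$$\Gamma_0(b,s):=\sum_{k\in\mathbb Z}\sum_{i=1}^6\theta_i(b/h_k)\gamma_k(s_i).$$
The series converges because $0\le\gamma_k\le h_k$ and $\gamma_k(s_i)=0$ for large $k$. The functions $\gamma_k$ vary only on the disjoint intervals $[h_k/2,h_k]$. Hence $\Gamma_0$ is nondecreasing and $2$-Lipschitz in each $s_i$.

Since $\sum_i\theta_i=4$, the $k$th term is independent of $b$ unless $\min_is_i<h_k<2\max_is_i$. If $s\ge0$ and $\max_is_i\le\kappa^2\min_is_i$, this leaves at most three terms, each $6$-Lipschitz in $b$. The map $\pi$ given by
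$$\pi_i(s):=\min\bigl\{(s_i)_+,\ \kappa^2\min_j(s_j)_+\bigr\}$$
is an order-preserving Lipschitz retraction onto this set of vectors. Therefore $\Gamma_\mu(b,s):=\Gamma_0(b,\pi(s))$ is Lipschitz and satisfies (b).

*The derivative in $b$.* Let $H_\mu$ be formed from $\Gamma_\mu$ and $w_1,\dots,w_6$ as in (c). On the strip in (3.1), all the numbers $\psi(w_i)$ lie in $[h_{k-1},Lh_k]$, so $\pi$ fixes the vector they form. Moreover, $\gamma_l(\psi(w_i))$ equals $h_l$ for $l<k$ and $0$ for $l>k$. If $\Theta(j-b/h_k)\ne0$ and $j\equiv i\pmod 6$, then $\alpha_i(b/h_k)=j$. Hence on this strip
$$H_\mu(a,b)=4\sum_{l<k}h_l+\sum_{j\in\mathbb Z}\Theta(j-b/h_k)\,\beta_k(a-jh_k),$$
where $\beta_k(r):=\gamma_k\bigl(\psi(h_{k-1}+[r]_{h_k-h_{k-1}})\bigr)$. The function $\beta_k$ takes values in $[0,h_k]$. It vanishes for $r\le0$ and equals $h_k$ for $r\ge h_k$.

Consider an interior point of the strip with $b/h_k\notin\mathbb Z$, and let $j$ be the integer with $1<j-b/h_k<2$. Then
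$$h_k\frac{\partial H_\mu}{\partial b}(a,b)=\beta_k(a-jh_k-4h_k)-\beta_k(a-jh_k).$$
The right side is at most $0$, since $\beta_k(a-jh_k)=h_k$ whenever the first term is nonzero. If $3h_k\le a-b\le5h_k$, then $h_k<a-jh_k<4h_k$, and so $\partial H_\mu/\partial b=-1$.

Finally, choose finitely many values of $\mu$ such that the intervals $[3\mu\kappa^k,5\mu\kappa^k]$ cover $(0,\infty)$. Collect the corresponding inner functions, and let $\Gamma$ be the sum of the functions $\Gamma_\mu$, each with its own six variables $s_i$. For fixed $a$, the Lipschitz function $H(a,\cdot)$ then has derivative at most $-1$ almost everywhere on $(-\infty,a)$. This proves (c). □

**Proposition 3.4.** *Let $u\in\mathcal L_n$ be nonnegative. Suppose that $\Psi\in\mathcal L_{n+1}$ satisfies $D\Psi(0,1)\le0$ and, for all $y$,*
$$\Psi(y,0)=0,\qquad\Psi(y,r)\ge r\quad\text{for }0\le r\le u(y).$$
*Then $u$ is null.*

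*Proof.* Apply Lemma 3.3 with a Lipschitz constant $L\ge1$ of $\Psi$, and define
$$H(y,a,b):=\Gamma\bigl(b,\Psi(y,w_1(a,b)),\dots,\Psi(y,w_N(a,b))\bigr),$$
$$G(y,a,b):=b+H(y,a,b)-H(y,-a,-b).$$
Lemma 3.1(c),(d) gives $DH(0,1,0)\le0$. Since $D(-H)(0,-1,0)=DH(0,1,0)$, Lemma 3.1(b) yields $DG(0,1,0)\le0$. Also $H(y,a,b)=0$ for $a\le b$, so $G(y,a,a)=a$.

Fix $y$. When $|a-b|\le u(y)$, only the values of $\Psi(y,\cdot)$ on $[0,u(y)]$ enter into $G(y,a,b)$. Extending this restriction with slope $1$ gives a function $\psi$ as in Lemma 3.3(c). Applying that statement at $a$ and at $-a$, we find that $G(y,a,\cdot)$ is nonincreasing on $[a-u(y),a]$ and on $[a,a+u(y)]$.

It follows that
$$G_1(y,a,b):=G\bigl(y,[a]_{u(y)},[b]_{u(y)}\bigr)$$
is nonincreasing in $b$. Thus $DG_1(0,0,1)\le0$, while $DG_1(0,1,0)\le0$ by Lemma 3.1(d). As $\hat u(y,r)=G_1(y,r,r)$, we obtain
$$D\hat u(0,1)\le DG_1(0,1,1)\le0.\qquad\square$$

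The chain rule accepts only Lipschitz inner maps, but we will need to make discontinuous choices of base points. A decomposition into Whitney cubes overcomes this difficulty.

**Lemma 3.5.** *Let $E\subset W_n$ and $\Phi\in\mathcal L_{n,m}$. Let $z:E\to\mathbb R^m$ be any map with $\|z(x,t)-\Phi(x)\|\le Kt$. Then there are finitely many maps $X_i\in\mathcal L_{n+1,m}$ with the following property: whenever $\rho_E(q)>0$, there exist $i$ and $(x,t)\in E$ such that*
$$X_i(q)=z(x,t),\qquad\rho_E(q)\le2t.$$

*Proof.* Partition $W_n$ into the cubes $2^k(j+[0,1)^n)\times[2^k,2^{k+1})$, where $j\in\mathbb Z^n$ and $k\in\mathbb Z$. Sort them into $2^{n+1}$ classes by the parities of the entries of $(j,k)$. The distance between two distinct cubes of one class is at least half the larger side length. The distance from a cube to the origin is at least its side length.

For each cube $Q$ meeting $\{\rho_E>0\}$, choose $(x_Q,t_Q)\in E$ at distance less than $t_Q/2$ from a point of $Q$. If $h$ is the side length of $Q$, then $2h/3<t_Q<4h$. By (2.3), $\rho_E<h<2t_Q$ on $Q$.

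On such cubes of the $i$th class, define $Y_i(x,t):=z(x_Q,t_Q)-\Phi(x)$, and put $Y_i(0):=0$. On each cube, $Y_i$ has the Lipschitz constant of $\Phi$ and satisfies $\|Y_i\|\le K'h$, with $K'$ independent of the cube. The distance estimates therefore show that $Y_i$ is Lipschitz on its domain. Extend it to a Lipschitz map on $\mathbb R^{n+1}$, and set $X_i(x,t):=Y_i(x,t)+\Phi(x)$. □

*Proof of surjectivity in Theorem 2.2.* Let $\mathcal N$ consist of the sets $E$ for which $\rho_E$ is null.

*Step 1: $\mathcal N$ is admissible.* Closure under subsets and finite unions follows from Lemma 3.2(b). If the closure of $E$ omits the origin, then $\rho_E$ vanishes near $0$, and it is null because $\partial\subset\partial^C$. If $\rho_{W_n}(x,t)=t_+/2$ were null, Lemma 3.2 would make $|t|$ null. The linear function $(x,t)\mapsto t$ would then have subdifferential $\{0\}$, which is impossible. Thus (N1) holds.

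In the situation of (N2), apply Lemma 3.5 to $E'$, with $z(x,t)$ a corresponding point $(y,s)\in E$. Since $2t\le2Ks=4K\rho_E(y,s)$, we obtain
$$\rho_{E'}\le4K\sum_i\rho_E\circ X_i.$$
By Lemma 3.2, $\rho_{E'}$ is null.

For the remaining steps, fix $f\in\mathcal L_n$, a vector $v\ne0$, and a linear function $\ell$ with $\ell(v)=1$.

*Step 2: $f^{\mathcal N}(v)\le Df(v)$.* We must show that $E_f(v,c)$ is negligible when $c>Df(v)$. Replacing $f$ by $2(f-Df(v)\ell)/(c-Df(v))$, we may assume that $Df(v)=0$ and $c=2$. Put $E:=E_f(v,2)$, and let $M\ge1$ be a Lipschitz constant for all the functions $r\mapsto f(x+rv)$.

Given $(x,t)\in E$, let $r_0$ minimize $\varphi(r):=f(x+rv)-r$ on $[0,t]$. Then
$$M(t-r_0)\ge\varphi(t)-\varphi(r_0)\ge\varphi(t)-\varphi(0)>t.$$
Hence the point $z=z(x,t):=x+r_0v$ satisfies
$$f(z+rv)-f(z)\ge r\quad\text{for }0\le r\le t/M.$$
Apply Lemma 3.5 with $\Phi$ the identity, and put
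$$\Psi(q,r):=\sum_i\bigl(f(X_i(q)+rv)-f(X_i(q))\bigr)_+.$$
Then $\Psi(q,0)=0$, and $\Psi(q,r)\ge r$ for $0\le r\le\rho_E(q)/(2M)$. Lemma 3.1(c),(d) gives $D\Psi(0,1)\le0$. By Proposition 3.4 and Lemma 3.2(b), $\rho_E$ is null.

*Step 3: $Df(v)\le f^{\mathcal N}(v)$.* Let $c>c'>f^{\mathcal N}(v)$. After replacing $f$ by $(f-c\ell)/(c-c')$, it suffices to prove that $Df(v)\le0$ when $E:=E_f(v,-1)$ is negligible. Choose $M$ as in Step 2, and define $G\in\mathcal L_{n+1}$ by
$$G(x,t):=\int_0^1f(x+s|t|v)\,ds.$$
This function is $M$-Lipschitz in $t$, and $G(x,0)=f(x)$. For $t\ne0$, the function $(r,t)\mapsto G(x+rv,t)$ is continuously differentiable, and the derivative of $G$ along $(v,0)$ is $(f(x+|t|v)-f(x))/|t|$.

Fix $0<\varepsilon\le1/(2M)$ and put $w:=(v,\varepsilon)$. Call a point $(x,t)$ with $t\ne0$ *good* if $(x,|t|)\notin E$. The derivative of $G$ along $w$ is at most $-1/2$ at good points, and at most $2M$ at all points with $t\ne0$.

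For $q=(x,t)$ and $0\le\sigma\le1$, let $q_\sigma:=q-\sigma(t/\varepsilon)w$. The last coordinate of $q_\sigma$ is $(1-\sigma)t$. Define
$$G_1(q):=\begin{cases}\min_\sigma G(q_\sigma)&\text{if }t\ge0,\\ \max_\sigma G(q_\sigma)&\text{if }t\le0.\end{cases}$$
Then $G_1$ is Lipschitz, is nonincreasing along $w$, and agrees with $G$ when $t=0$. In particular, $|G_1-G|\le K|t|$ for some $K$.

Put $\eta:=1/(8M)$. Suppose that $t\neq0$ and that $q_\sigma$ is good for all $\sigma\le1-\eta$. The derivative of $\sigma\mapsto(\varepsilon/t)G(q_\sigma)$ is then at least $1/2$ on $[0,1-\eta]$, and at least $-2M$ on $(1-\eta,1)$. Since $(1-\eta)/2\ge2M\eta$, this function is smallest at $\sigma=0$. For either sign of $t$, this means that $G_1(q)=G(q)$.

Consequently, if $G_1(x,t)\ne G(x,t)$, there is $(y,s)\in E$ with
$$\|y-x\|\le|t|\,\|v\|/\varepsilon,\qquad\eta|t|\le s\le|t|.$$
By Step 1 and (2.1), the set $E':=\{(x,|t|)\mid G_1(x,t)\ne G(x,t)\}$ is negligible. By (2.3),
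$$|G_1(x,t)-G(x,t)|\le2K\rho_{E'}(x,|t|).$$
Lemma 3.2 now gives $\partial(G_1-G)=\{0\}$, so $DG(w)=DG_1(w)\le0$. Therefore
$$Df(v)\le DG(v,0)\le DG(w)+DG(0,-\varepsilon)\le M\varepsilon.$$
Letting $\varepsilon\to0^+$ completes Step 3, and we conclude that $\partial=\partial^{\mathcal N}$. □

## 4. Convex kernels and minimal calculi

The position of a calculus relative to the convex kernels depends on which step sizes it disregards. For $J\subset\mathbb N$, write $J^{(m)}:=\{k\in\mathbb N\mid d(k,J)\le m\}$.

**Definition 4.1.** A *scale ideal* is a family $\mathcal I$ of subsets of $\mathbb N$ that contains the finite sets, does not contain $\mathbb N$, and is closed under subsets, finite unions and the operation $J\mapsto J^{(1)}$.

For a calculus $\partial=\partial^{\mathcal N}$, put
$$\mathcal I(\partial):=\bigl\{J\subset\mathbb N\bigm|\{(0,2^{-k})\mid k\in J\}\subset W_1\text{ is negligible}\bigr\}.$$
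This is a scale ideal, by (N1) and (2.1). In the other direction, for $E\subset W_n$ and $K\ge1$, let
$$\Sigma_K(E):=\{k\in\mathbb N\mid\exists(x,t)\in E\text{ with }\|x\|\le Kt,\ 2^{-k}\le t<2^{1-k}\}.$$
Given a scale ideal $\mathcal I$, let $\mathcal N(\mathcal I)$ consist of the sets $E$ such that $\Sigma_K(E)\in\mathcal I$ for every $K$.

**Theorem 4.2.** (a) *For each scale ideal $\mathcal I$, the system $\mathcal N(\mathcal I)$ is admissible. Its calculus $\partial^{\mathcal I}$ is the least calculus $\partial$ with $\mathcal I(\partial)=\mathcal I$.*

(b) *The ideal of finite sets gives $\partial^P$, and every $\partial^{\mathcal I}$ is contained in $\partial^P$.*

(c) *The minimal calculi are exactly the $\partial^{\mathcal I}$ for which $\mathcal I$ is a maximal scale ideal. Every calculus contains a minimal one, but there is no least calculus.*

*Proof.* (a) Condition (N1) is clear. In the situation of (N2), suppose that $\|x\|\le K't$. Then $\|(y,s)\|\le(K+LK')t$, where $L$ is a Lipschitz constant of $\Phi$. Since also $t\le Ks$, the ratios $s/t$, $t/s$ and $\|y\|/s$ are bounded by some $K''$. Apart from finitely many elements, $\Sigma_{K'}(E')$ therefore lies within a bounded distance of $\Sigma_{K''}(E)$. This proves (N2).

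The equality $\mathcal I(\partial^{\mathcal I})=\mathcal I$ follows from the definitions. If $E$ is negligible for a calculus $\partial=\partial^{\mathcal N}$, then (2.1) with $F=0$ gives $\Sigma_K(E)\in\mathcal I(\partial)$ for all $K$. Hence $\mathcal N\subset\mathcal N(\mathcal I(\partial))$, that is, $\partial^{\mathcal I(\partial)}\subset\partial$.

(b) The ideal of finite sets is the smallest scale ideal, and its system is the one in Example 2.7 with $\alpha=1$.

(c) Both $\mathcal I\mapsto\partial^{\mathcal I}$ and $\partial\mapsto\mathcal I(\partial)$ reverse inclusions, so the first assertion follows from (a). The second follows from Zorn's lemma applied to scale ideals.

For the last assertion, choose $J$ such that both $J$ and $\mathbb N\setminus J$ contain arbitrarily long intervals. The subsets of the sets $J^{(m)}$, $m\ge1$, form a scale ideal, and the same is true for $\mathbb N\setminus J$. The scale ideal of a least calculus would contain both sets, and hence $\mathbb N$. □

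We will use one family of test functions. For nonempty $J\subset\mathbb N$, define $\phi_J\in\mathcal L_1$ by $\phi_J(0):=0$ and
$$\phi_J(x):=x\,\bigl[2-2d(-\log_2|x|,J)\bigr]_1\qquad(x\ne0).$$
If $J\in\mathcal I(\partial)$, the set $E=\{(0,t)\mid d(-\log_2t,J)\le1\}$ is negligible, and $|\phi_J(x)|\le2\rho_E(0,|x|)$. By Proposition 2.4 and Lemma 3.2,
$$J\in\mathcal I(\partial)\implies\partial\phi_J=\{0\}.\tag{4.1}$$

**Theorem 4.3.** *For a calculus $\partial$, the following statements, each quantified over all $n$ and all $f\in\mathcal L_n$, are equivalent:*

(a) $\partial^Pf\subset\partial f$;

(b) $\partial^{T^\infty}f\subset\partial f$;

(c) $\partial^{A^\infty}f\subset\partial f$;

(d) $f^A\le Df$;

(e) *$f$ is differentiable at $0$ whenever $\partial f$ is a singleton.*

*Proof.* The inclusions $P\subset T^\infty$ and $P\subset A^\infty\subset A$ give (a) ⇒ (b) and (a) ⇒ (c) ⇒ (d).

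Suppose that $\partial f=\{p\}$, so that $\partial(-f)=\{-p\}$. Under (b), formula (1.1) gives
$$f^T(v)\ge-f^{T^\infty}(-v)\ge\langle p,v\rangle.$$
Under (d), we have $f^A(v)\le\langle p,v\rangle$. In either case, combining this with the corresponding inequality for $-f$ shows that $f(tv)/t\to\langle p,v\rangle$ for all $v$. For a Lipschitz function on $\mathbb R^n$, this is differentiability. So each of (b) and (d) implies (e).

Finally, assume (e), and suppose that $\mathcal I(\partial)$ contains an infinite set $J$. Its complement is infinite as well. The quotient $2^k\phi_J(2^{-k})$ equals $1$ for $k\in J$ and $0$ otherwise, so $\phi_J$ is not differentiable at $0$. This contradicts (e) and (4.1). Thus $\mathcal I(\partial)$ is the ideal of finite sets, and Theorem 4.2 gives (a). □

On Lipschitz epigraphs, then, $P$ is the largest closed convex cone between $C$ and $T^\infty$ that has the chain rule. It is also the largest such cone between $C$ and $A$. So although $P$ does not describe the convex kernel, it is exactly what one obtains by shrinking the kernel until the chain rule holds.

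**Corollary 4.4.** *The Michel–Penot subdifferential is the only calculus that is a singleton exactly for the functions differentiable at $0$. Clarke's subdifferential is the only calculus that is a singleton exactly for the functions strictly differentiable at $0$.*

*Proof.* If $f$ is differentiable at $0$, then $\partial^Pf=\{\nabla f(0)\}$, and the converse is part of Theorem 4.3. The corresponding property of $\partial^C$ is [2, Proposition 2.2.4]. Uniqueness follows from Theorem 2.2(b). □

For directionally differentiable functions, no calculus improves on the convex kernel.

**Corollary 4.5.** *Let $f\in\mathcal L_n$ have one-sided directional derivatives at $0$ in all directions. Then $\partial^{T^\infty}f\subset\partial f$ for every calculus $\partial$, with equality whenever $\partial\subset\partial^P$.*

*Proof.* Let $c<f^{T^\infty}(v)$. By (1.1), there is $z$ such that $(tz,t)\in E_f(v,c)$ for all small $t$. By (2.1) and (2.2), $E_f(v,c)$ is not negligible in any admissible system. Hence $Df(v)\ge c$. The equality follows because $A=T$ at the origin of $\operatorname{epi}f$, so that $\partial^Pf=\partial^{T^\infty}f$. □

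A least calculus does exist under a weak requirement of consistency with derivatives. Call $p$ a *sequential derivative* of $f\in\mathcal L_n$ if there are $t_j\to0^+$ such that $f(t_jv)/t_j\to\langle p,v\rangle$ for all $v$.

Let $\mathcal I_*$ consist of the sets $J$ such that no $J^{(m)}$ contains arbitrarily long intervals. These are the sets that are not piecewise syndetic, and their closure under finite unions is classical; see [4]. To check it, let $J_1,J_2\in\mathcal I_*$ and fix $m$. Choose $l$ such that every interval of length $l$ has a point outside $J_1^{(m)}$. Then choose $l'$ such that every interval of length $l'$ has a point outside $J_2^{(m+l)}$. Every interval of length $l+l'$ now has a point outside $(J_1\cup J_2)^{(m)}$. Thus $\mathcal I_*$ is a scale ideal, and we write $\partial^*:=\partial^{\mathcal I_*}$.

**Theorem 4.6.** *The calculus $\partial^*$ is the least calculus $\partial$ such that $\partial f$ always contains every sequential derivative of $f$. It is strictly smaller than $\partial^P$.*

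*Proof.* Let $p$ be a sequential derivative of $f$ along $\{t_j\}$, and let $c<\langle p,v\rangle$. For each $l$, and all sufficiently large $j$, we have $(0,2^{-i}t_j)\in E_f(v,c)$ for $0\le i\le l$. Hence $\Sigma_1(E_f(v,c))$ contains arbitrarily long intervals, and $E_f(v,c)$ is not in $\mathcal N(\mathcal I_*)$. It follows that $p\in\partial^*f$.

Now let $\partial$ be any calculus with the stated property. If $\mathcal I(\partial)\not\subset\mathcal I_*$, then $\mathcal I(\partial)$ has a member $J$ containing intervals of integers $[k_j-j,k_j+j]$ for all $j\ge1$. The steps $t_j=2^{-k_j}$ show that $1$ is a sequential derivative of $\phi_J$, contrary to (4.1). Therefore $\mathcal I(\partial)\subset\mathcal I_*$, and Theorem 4.2 gives $\partial^*\subset\partial$.

Finally, $\mathcal I_*$ contains the infinite set of perfect squares, so $\partial^*\ne\partial^P$. □

## 5. Necessary optimality conditions for a Lipschitz program

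Two functions that agree near $0$ have the same subdifferential in every calculus. For $f$ Lipschitz near $\bar x$, we may therefore define $\partial f(\bar x)$ by applying $\partial$ to any member of $\mathcal L_n$ that agrees with $f(\bar x+\cdot)-f(\bar x)$ near $0$. Consider the program
$$\min\{f_0(x)\mid f_i(x)\le0\ (1\le i\le l),\ \ h_j(x)=0\ (1\le j\le m),\ \ x\in Q\}.\tag{5.1}$$
For $\partial=\partial^P$ and closed $Q$, the next result is due to Ioffe [6]. Handling the equality constraints by a fixed point argument is a classical idea; see Halkin [5].

**Theorem 5.1.** *Let $\bar x$ be a local minimizer for (5.1), where $Q\subset\mathbb R^n$ is convex and all the functions are Lipschitz near $\bar x$. For every calculus $\partial$ there exist $\lambda_i\ge0$ and $\mu_j\in\mathbb R$, not all zero, such that $\lambda_if_i(\bar x)=0$ for $i\ge1$ and*
$$0\in\sum_{i=0}^l\lambda_i\partial f_i(\bar x)+\sum_{j=1}^m\mu_j\partial h_j(\bar x)+(Q-\bar x)^\circ,\tag{5.2}$$
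*where $^\circ$ denotes the polar cone.*

*Proof.* Write $\partial=\partial^{\mathcal N}$. After translating and discarding the inactive constraints, we may assume that $\bar x=0$ and that all the functions belong to $\mathcal L_n$. Suppose that no multipliers exist. Then for each $\sigma\in\{-1,1\}^m$, the compact convex set
$$B_\sigma:=\operatorname{co}\Bigl(\bigcup_i\partial f_i\cup\bigcup_j\sigma_j\partial h_j\Bigr)$$
is disjoint from $-Q^\circ$. Separation gives a vector $v_\sigma$ in the closed cone generated by $Q$ such that $\langle p,v_\sigma\rangle<0$ for all $p\in B_\sigma$. After a small perturbation and a rescaling, we may take $v_\sigma\in Q$.

For $s\in[-1,1]^m$, put
$$v(s):=\sum_\sigma\Bigl(\prod_{j=1}^m\frac{1+\sigma_js_j}2\Bigr)v_\sigma\in Q.$$
By sublinearity, $Df_i(v(s))<0$ for all $i$ and $s$, and $D(\pm h_j)(v(s))<0$ when $s_j=\pm1$.

Suppose that $g\in\mathcal L_n$ and $Dg<0$ on a compact set $V$. Choose $\delta>0$ with $Dg<-\delta$ on $V$. The set of pairs $(0,t)$ for which $g(tv)\ge0$ for some $v\in V$ is covered by the sets $E_g(v',-\delta)$, where $v'$ runs through a sufficiently fine finite net in $V$. It is therefore negligible.

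By (2.2), there are consequently arbitrarily small $t\in(0,1)$ such that
$$f_i(tv(s))<0\ \text{ for all }i,s,\qquad\pm h_j(tv(s))<0\ \text{ when }s_j=\pm1.$$
The Poincaré–Miranda theorem [9] states that a continuous map $[-1,1]^m\to\mathbb R^m$ has a zero if, for each $j$, its $j$th component is positive on the face $s_j=-1$ and negative on the face $s_j=1$. Hence some $s$ satisfies $h_j(tv(s))=0$ for all $j$; this step is vacuous if $m=0$. The point $tv(s)$ is feasible and has a negative objective value, which contradicts local minimality. □

The following example shows that (5.2) can exclude a point that the conditions of [6] and [10, Corollary 4.4] do not exclude.

**Example 5.2.** Let $J$ be the set of perfect squares and $g(x):=2\phi_J(x)-x$. Consider the problem of minimizing $-x$ over $\mathbb R$ subject to $g(x)\le0$.

We have $g^A(v)=|v|$ and $g^T(v)=-|v|$. Hence $[-1,1]\subset\partial^Rg$ for $R=T^\infty$ and for every convex tangent cone $R\subset A$, including $P$. With any of these cones, the Karush–Kuhn–Tucker condition holds at $0$. By (4.1), however, $\partial^*g=\{-1\}$. Thus even the Fritz John condition (5.2) fails for $\partial^*$, and Theorem 5.1 shows that $0$ is not a local minimizer.

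The classification concerns finite-dimensional spaces, and it determines a tangent cone only on Lipschitz epigraphs. Finite dimensionality enters the proof through the finite net in Proposition 2.3 and the finitely many classes of cubes in Lemma 3.5. We do not know whether Theorem 2.2 has an analogue in general normed spaces.
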